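\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wt}{W^{\#}}
\newcommand{\Ht}{H^{\#}}
\newcommand{\wt}{w^{\#}}

\title{\bf Nonexistence of Optimal Solutions for NMF with $\beta$-Divergences
under Sum-to-One Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) fits a matrix $V$ with a product $WH$ of nonnegative factors, and a best fit always exists. In this paper, we ask whether this remains true under the disjoint equality constraints of Leplat, Gillis and Idier. It fails for their leading example, in which the columns of $H$ sum to one. For every $\beta$-divergence with $\beta\in[0,2]$ and every rank $K\geq3$, there is an open set of matrices $V$ for which the problem has no minimizer, and no stationary point whose value is near the infimum. We showcase this result in two ways: (1)~for an open set of endmembers, data drawn from the linear mixing model with small Gaussian, Poisson or gamma noise almost surely admit no best fit once there are enough pixels, and (2)~for $\beta\leq1$ and positive data in our open set, multiplicative updates that reach a good fit diverge to infinity. We also determine exactly which dimensions, and which disjoint linear constraints common to all columns of $H$, guarantee a solution. Removing suitable rows of $H$ from the constraint always restores existence without changing the optimal value.
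\end{abstract}

\noindent\textbf{Keywords}: nonnegative matrix factorization, $\beta$-divergences, disjoint constraints, simplex-structured NMF, ill-posedness, hyperspectral unmixing

\section{Introduction}

Given a matrix $V\in\R_+^{F\times N}$ and a rank $K$, nonnegative matrix factorization (NMF) looks for $W\in\R_+^{F\times K}$ and $H\in\R_+^{K\times N}$ that minimize $D_\beta(V|WH)=\sum_{f,n}d_\beta(v_{fn}|[WH]_{fn})$, where
\begin{equation}\label{eq:d}
d_\beta(v|x)=\int_v^x t^{\beta-2}(t-v)\,dt\;\in[0,\infty]
\end{equation}
is the $\beta$-divergence. We take $\beta\in[0,2]$, and assume $V>0$ when $\beta=0$. This range contains the Itakura-Saito ($\beta=0$), Kullback-Leibler ($\beta=1$) and least squares ($\beta=2$) objectives.

Leplat, Gillis and Idier~\cite{LGI} designed monotone multiplicative updates (MU) for NMF under equality constraints that act on disjoint sets of variables. Their first application is simplex-structured NMF,
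\begin{equation}\label{eq:P}
\Psi^*=\inf_{W\geq0,\,H\geq0}\ \Psi(W,H):=D_\beta(V|WH)
\quad\text{such that}\quad e^TH=e^T,
\end{equation}
where $e$ is the all-ones vector. This is a basic model of blind hyperspectral unmixing~\cite{BD,FD}. The rows of $V$ are spectral bands, its columns are pixels, the columns of $W$ are the spectra of the materials (endmembers), and $H$ holds their proportions.

We ask whether~\eqref{eq:P} has a solution. In the other two applications of~\cite{LGI}, the columns of $W$ are normalized, so that the sublevel sets are compact. In~\eqref{eq:P}, a column of $W$ can grow while a row of $H$ shrinks, and the constraint prevents us from scaling them back. For example, let $K=3$, $\beta>0$,
\[
V=\begin{pmatrix}1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}
\quad\text{and}\quad
W=\begin{pmatrix}1&0&1/2\\0&1&1/2\\0&0&R\end{pmatrix}.
\]
The pixels are the corners of a rectangle at the bottom of the half-strip $\{x\geq0\mid x_1+x_2=1\}$. The triangle $\conv(W)$ passes within $O(1/R)$ of each of them, so $\Psi^*=0$. However, no triangle in the half-strip contains all four. Our main purpose is to show that this phenomenon is stable, and that noise produces it even when the data follow the model.

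As far as we know, existence for~\eqref{eq:P} has not been studied. The closest results are the following.
\begin{itemize}
\item Best low-rank approximations of real tensors can fail to exist on sets of positive volume~\cite{dSL}. Lim and Comon~\cite{LC} proved that nonnegativity rules this out, for matrices and tensors alike.
\item Gillis and Kumar~\cite{GK} gave an instance of semi-NMF, where $W$ has no sign constraint, whose infimum is not attained. There, as for tensors, large rank-one terms cancel each other. In~\eqref{eq:P} there is no cancellation, and all rank-one terms stay bounded.
\item It is well known that a factorization is not unique when its simplex or cone can be enlarged; see~\cite{HSS,VGL}. We use the same enlargement, along with the nested polytope view of NMF~\cite{GG}. The new point is that, for noisy data, it can strictly improve \emph{every} good fit.
\end{itemize}

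\paragraph{Outline and contribution}
In Section~\ref{sec:framework}, we give a framework to prove nonexistence. It has three steps.
\begin{itemize}
\item First, we compute the closure of the model by allowing vertices at infinity. This also provides a solvable replacement for~\eqref{eq:P} (Proposition~\ref{prop:closure}).
\item Second, we prove our main result (Proposition~\ref{prop:main}). Under a geometric assumption on the true endmembers, a fixed number of outlying pixels removes all stationary points of small error, however many clean pixels there are.
\item Finally, we verify the assumption when one material is brighter than the others in every band, and the others have suitable absorption bands (Proposition~\ref{prop:bright}).
\end{itemize}
We then showcase the framework on the noisy linear mixing model (Section~\ref{sec:lmm}) and on the MU of~\cite{LGI} (Section~\ref{sec:mu}). Section~\ref{sec:ext} classifies the dimensions and the column-wise constraints for which a solution always exists.

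\section{General framework to prove nonexistence}\label{sec:framework}

Let us fix some notation. Inequalities are entry-wise, $w_k$ is the $k$th column of $W$, and $e_k$ is the $k$th unit vector. The norm $\|\cdot\|$ is the largest absolute entry, and distances and balls refer to it. We write $\conv(W)$ and $\aff(W)$ for the convex and affine hulls of the columns of $W$.

A feasible pair with finite objective is \emph{stationary} if no feasible $C^1$ curve starting from it gives $\Psi$ a negative (possibly infinite) right derivative. Local minimizers are stationary, and so are Karush-Kuhn-Tucker (KKT) points at which $\Psi$ is differentiable.

\subsection{Vertices at infinity and the closure of the model}

We call \emph{frame} a pair $(U,a)\in\R_+^{F\times K}\times\R_+^K$. It represents the polyhedron
\[
P(U,a)=\{Uq\mid q\geq0,\ a^Tq=1\},
\]
which is generated by the points $u_k/a_k$ with $a_k>0$ and the rays $u_k$ with $a_k=0$. Multiplying a pair $(u_k,a_k)$ by a positive number does not change it. A frame is \emph{normalized} if $U^Te=e$. If $W\geq0$ has no zero column, \emph{the frame of $W$} is given by $a_k=1/(e^Tw_k)$ and $u_k=a_kw_k$. It is normalized and $P(U,a)=\conv(W)$.

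For $1\leq\ell\leq K$, consider the model in which only $\ell$ rows of $H$ enter the constraint:
\[
\M_\ell=\Big\{WH\ \Big|\ W\in\R_+^{F\times K},\ H\in\R_+^{K\times N},\ \sum_{k=1}^\ell h_{kn}=1\text{ for all }n\Big\},
\qquad \Psi_\ell=\inf_{X\in\M_\ell}D_\beta(V|X).
\]
These constraints are disjoint in the sense of~\cite{LGI}, and $\Psi_K=\Psi^*$.

\begin{proposition}\label{prop:closure}
The closure of $\M_\ell$ is $\M_1\cup\dots\cup\M_\ell$. For the smallest $\ell$ such that $\Psi_\ell=\Psi^*$, the infimum $\Psi_\ell$ is attained. Moreover, adding the bound $\|W\|\leq R$ to~\eqref{eq:P} gives the optimal value $\Psi^*+O(1/R)$ as $R\to\infty$.
\end{proposition}

\begin{proof}
By permutation and scaling, the union is the set of matrices $X=UQ$ where $(U,a)$ is a frame, $a$ has at most $\ell$ nonzero entries, $Q\geq0$ and $a^TQ=e^T$. We may assume $e^Tu_k+a_k=1$ for all $k$, since a zero pair can be replaced by $(e_1,0)$ and its row of $Q$ by zero. Then $e^TQ=e^TX+e^T$. Hence $(U,a,Q)$ is bounded when $X$ is, and the union is closed.

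Conversely, let $X=UQ\in\M_i$ with $i\leq\ell$, where the first $i$ rows of $Q$ sum to $e^T$. Let $a_\epsilon$ have $i$ entries equal to $1$, followed by $\ell-i$ entries equal to $\epsilon>0$, followed by zeros. Divide each column $q_n$ by $a_\epsilon^Tq_n=1+O(\epsilon)$. This gives $X_\epsilon\in\M_\ell$, with a left factor of norm $O(1/\epsilon)$. The columns of $X$ have only been rescaled, so $D_\beta(V|X_\epsilon)=D_\beta(V|X)+O(\epsilon)$ whenever $D_\beta(V|X)$ is finite.

Thus the union is the closure, and $\Psi_\ell$ is the infimum over the union. It is attained there because $D_\beta(V|\cdot)$ is lower semicontinuous and coercive. For the smallest $\ell$ with $\Psi_\ell=\Psi^*$, a minimizer cannot lie in $\M_i$ with $i<\ell$. The last claim follows by applying the construction of $X_\epsilon$ to a minimizer, with $\ell=K$.
\end{proof}

\subsection{Locating and enlarging the simplex}

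Fix a ground truth $\Wt\in\R_+^{F\times K}$ of rank $K$. A normalized frame is \emph{nested} if $P(U,a)$ contains the columns of $\Wt$, that is,
\begin{equation}\label{eq:nested}
\Wt=UQ\quad\text{and}\quad e^T=a^TQ\quad\text{for some }Q\in\R_+^{K\times K}.
\end{equation}
In that case $U$ and $Q$ have rank $K$. A matrix $W\in\R_+^{F\times K}$ is an \emph{$\eta$-cover} if $\conv(W)$ contains the columns of some $Y$ with $\|Y-\Wt\|\leq\eta$. For $\eta$ small, $Y$ and hence $W$ have rank $K$.

\begin{lemma}\label{lem:local}
The set of nested frames is compact. Any neighborhood of it contains the frames of all $\eta$-covers, provided that $\eta$ is small enough.
\end{lemma}

\begin{proof}
Take normalized frames $(U_i,a_i)$ and matrices $Q_i\geq0$ such that $a_i^TQ_i=e^T$ and $U_iQ_i\to\Wt$. The $U_i$ are bounded, and so are the $Q_i$ because $e^TQ_i=e^TU_iQ_i$. Along a subsequence they converge to $U$ and $Q$ with $UQ=\Wt$. Then $Q$ is invertible and $a_i^T=e^TQ_i^{-1}$ converges too. Every such sequence therefore has a nested limit point, which proves both claims.
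\end{proof}

A positive vertex can be pushed away from the others without leaving the orthant. Any pixel that uses this vertex can then move in every direction of $\aff(W)$. We need a quantitative form of this fact.

\begin{lemma}\label{lem:push}
Let $(W,H)$ be feasible, let $W$ have frame $(U,a)$, and put $Q=\diag(a)^{-1}H$. Let $x=Wh_n$, and let $y=Uz$ with $a^Tz=1$ be a point of $\aff(W)$. Assume that, for some $k$ and some $c\in(0,1]$,
\[
u_k\geq ce,\qquad q_{kn}\geq c,\qquad \|a\|\leq1/c,\qquad \|z\|\leq1/c.
\]
Then there is a smooth feasible curve $(W(s),H(s))$, defined for $0\leq s\leq\frac{c}{2K}\min(1,a_k)$ and starting at $(W,H)$, along which the $n$th column of the product is $x+\frac{c^2}{4}s(y-x)$ and the other columns do not change.
\end{lemma}

\begin{proof}
Let $T=I+s(e-e_k)e_k^T\geq0$, so that $T^{-1}=I-s(e-e_k)e_k^T$. Put $U(s)=UT^{-1}$ and $a(s)^T=a^TT^{-1}$. Only the $k$th pair changes, and
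\[
u_k(s)=u_k-s\sum_{j\neq k}u_j\geq(c-sK)e>0,\qquad
a_k(s)=a_k-s\sum_{j\neq k}a_j\geq a_k/2.
\]
Let $Q(s)$ be $TQ$ with its $n$th column replaced by $T\big((1-\tau s)q_n+\tau sz\big)$, where $\tau=c^2/4$. The $k$th entry of this column is at least $3c/4-c/4$. Each other entry is at least
\[
(1-\tau s)sc-\tau s(1+s)/c\geq s(3c/4-c/2)\geq0.
\]
Hence $Q(s)\geq0$, and $a(s)^TQ(s)=e^T$. The matrices $W(s)=U(s)\diag(a(s))^{-1}$ and $H(s)=\diag(a(s))Q(s)$ have the required properties.
\end{proof}

\subsection{Absence of stationary points}

We rely on the following assumption on $\Wt$.

\begin{assumption}\label{ass}
We have $K\geq3$, and every nested frame has a column $u_k>0$.
\end{assumption}

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass}, there exist $\eta,\kappa>0$ and finitely many open balls in $\R_{++}^F$, depending only on $\Wt$ and $\beta$, with the following property. Suppose that $V$ has a column in each ball and, for each $k$, at least $m\geq1$ columns at distance less than $\eta$ from $\wt_k$. Then
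\begin{enumerate}
\item[(i)] problem~\eqref{eq:P} has no stationary point with $\Psi(W,H)<\kappa m$;
\item[(ii)] if $\Psi^*<\kappa m$, problem~\eqref{eq:P} has no solution, and its optimal value under the bound $\|W\|\leq R$ is $\Psi^*+\Theta(1/R)$ as $R\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use two elementary bounds on $d_\beta$, stated in Lemma~\ref{lem:div} of Appendix~\ref{app}.

\emph{Step 1: a ball for each nested frame.} Fix a nested frame $(U^0,a^0)$ and $k$ with $u_k^0>0$. Choose $i$ with $a_i^0>0$ and, using $K\geq3$, choose $j\notin\{i,k\}$. Take $q^0\geq0$ supported on $\{i,k\}$ with $q_k^0>0$ and $(a^0)^Tq^0=1$. The point $p=U^0q^0$ is positive, and lies on the $j$th facet of $P(U^0,a^0)$. Since $U^0$ has full column rank, there is $r>0$ such that, for all $U$ near $U^0$,
\begin{equation}\label{eq:near}
\|Uq-p\|<r\quad\Longrightarrow\quad q_k\geq q_k^0/2.
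\end{equation}
Let $\rho$ be given by Lemma~\ref{lem:div}(b) for $(p,r)$.

We now step outside this facet. Let $z^0=q^0+t\big((a_j^0/a_i^0)e_i-e_j\big)$, with $t>0$ so small that $p'=U^0z^0$ is within $\rho/2$ of $p$. Then $p'>0$, $(a^0)^Tz^0=1$ and $z_j^0<0$. There is $r'>0$ such that, for all $U$ near $U^0$,
\begin{equation}\label{eq:far}
\|Uq-p'\|<r'\quad\Longrightarrow\quad q_j<0.
\end{equation}
Let $\rho'$ and $\gamma'$ be given by Lemma~\ref{lem:div}(b) for $(p',r')$. Let $B$ be the open ball with center $p'$ and radius $\min(\rho/2,\rho')$. Choose a bounded open neighborhood $\mathcal O$ of $(U^0,a^0)$ on which \eqref{eq:near} and~\eqref{eq:far} hold, $u_k\geq u_k^0/2$, $a^Tq^0\geq1/2$, $a^Tz^0\geq1/2$, and the points
\[
\bar y=\frac{Uq^0}{a^Tq^0},\qquad y=\frac{Uz^0}{a^Tz^0}
\qquad\text{satisfy}\qquad\|\bar y-p\|\leq\rho,\qquad\|y-p'\|\leq\rho'.
\]

\emph{Step 2: a pixel in $B$ yields a descent curve.} Let $(W,H)$ be feasible with finite objective, let the frame of $W$ lie in $\mathcal O$, and let $v_n\in B$. Write $x=Wh_n=Uq_n$, and assume that
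\begin{equation}\label{eq:pixel}
\text{no segment from $x$ to a point of $\conv(W)$ is a descent direction for $D_\beta(v_n|\cdot)$.}
\end{equation}
Since $\bar y\in\conv(W)$, Lemma~\ref{lem:div}(b) forces $\|x-p\|<r$. Hence $q_{kn}\geq q_k^0/2$ by~\eqref{eq:near}. Since $q_{jn}\geq0$, we have $\|x-p'\|\geq r'$ by~\eqref{eq:far}. By Lemma~\ref{lem:div}(b) again, the derivative of $D_\beta(v_n|\cdot)$ at $x$ in the direction $y-x$ is at most $-\gamma'$.

Lemma~\ref{lem:push} applies with a constant $c$ that is uniform on $\mathcal O$. The points $v_n$, $y$ and $x\geq q_{kn}u_k$ stay in a fixed compact box in $\R_{++}^F$, on which the second derivatives of $D_\beta$ are bounded. There is thus a constant $c_1>0$ such that
\begin{equation}\label{eq:gain}
\Psi(W(s),H(s))\leq\Psi(W,H)-c_1s\quad\text{for}\quad0\leq s\leq c_1\min(1,a_k).
\end{equation}

\emph{Step 3: conclusion.} By Lemma~\ref{lem:local}, finitely many sets $\mathcal O$ cover the nested frames, and we keep the corresponding balls. Choose $\eta$ so that these sets contain the frames of all $2\eta$-covers, and so that every matrix within $2\eta$ of $\Wt$ has rank $K$. Put $\kappa=\frac12\eta^2(\|\Wt\|+2\eta)^{\beta-2}$.

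If $D_\beta(V|X)<\kappa m$, one of the columns of $V$ near $\wt_k$ contributes less than $\kappa$, for each $k$. By Lemma~\ref{lem:div}(a),
\begin{equation}\label{eq:rank}
D_\beta(V|X)<\kappa m\quad\Longrightarrow\quad
X\text{ has a column within $2\eta$ of each $\wt_k$, and }\operatorname{rank}X\geq K.
\end{equation}
So if $\Psi(W,H)<\kappa m$, the frame of $W$ lies in one of the sets $\mathcal O$, and its ball contains a pixel $v_n$. A stationary point would satisfy~\eqref{eq:pixel}, hence~\eqref{eq:gain}, a contradiction. This proves (i), and the first claim of (ii).

Now let $R\geq1$, $\|W\|\leq R$ and $\Psi(W,H)<\kappa m$. Replace $h_n$ by a minimizer of $D_\beta(v_n|Wh)$ over the unit simplex, so that~\eqref{eq:pixel} holds. As $a_k\geq1/(FR)$, inequality~\eqref{eq:gain} gives $\Psi(W,H)\geq\Psi^*+c_1^2/(FR)$, where $c_1$ is the smallest of the finitely many constants. Pairs with $\Psi\geq\kappa m$ satisfy the same bound for large $R$. The upper bound is in Proposition~\ref{prop:closure}.
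\end{proof}

\paragraph{Discussion}
The positive matrices $V$ that satisfy the hypotheses of (ii) form an open set. It is nonempty for large $N$. Indeed, take the centers of the balls and at least $m$ copies of a positive point near each $\wt_k$; then $\Psi^*$ is bounded independently of $m$.

Some assumption on $\Wt$ is needed. Every nested frame satisfies $P(U,a)\subseteq\aff(\Wt)\cap\R_+^F$. If this last set is bounded, for instance when the endmembers have equal $\ell_1$ norms, nested frames have $a>0$. By Lemma~\ref{lem:local}, the $2\eta$-covers are then bounded for small $\eta$. By~\eqref{eq:rank}, a solution then exists whenever $\Psi^*<\kappa m$.

\subsection{A sufficient condition on the spectra}

Assume $\wt_K>0$, and let $\omega_f=(\wt_{f1},\dots,\wt_{f,K-1})/\wt_{fK}$ be the reflectances in band $f$ relative to the last material.

\begin{proposition}\label{prop:bright}
For $K\geq3$ and $\theta\in(0,1/2]$, there is $\epsilon>0$, independent of $F$, such that $\Wt$ has rank $K$ and satisfies Assumption~\ref{ass} whenever
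\begin{enumerate}
\item[(a)] $\omega_f\leq(1-\theta)e$ for all $f$, and
\item[(b)] there are bands $f_0,\dots,f_{K-1}$ and numbers $t_j\in[\theta,1]$ such that $\|\omega_{f_0}\|\leq\epsilon$ and $\|\omega_{f_j}-t_je_j\|\leq\epsilon$ for $1\leq j<K$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $K$ rows in (b) are linearly independent for small $\epsilon$. Consider first $\epsilon=0$. By~\eqref{eq:nested}, the cone generated by the rows of $Q$ contains $e_K$, the vectors $t_je_j+e_K$, and $e$. Since $Q\geq0$, one row is a positive multiple of $e_K$. For each $j<K$, another row is a positive multiple of $e_j+c_je_K$ for some $c_j\geq0$. This accounts for all $K$ rows. The expansion $e=\sum_j(e_j+c_je_K)+(1-\sum_jc_j)e_K$ is unique, so $\sum_jc_j\leq1$. Up to permutation and scaling, every nested frame is therefore of the form
\begin{equation}\label{eq:form}
(u_j,a_j)=(\wt_j,1)\ \text{ for }j<K,\qquad
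(u_K,a_K)=\Big(\wt_K-\sum_{j<K}c_j\wt_j,\ 1-\sum_{j<K}c_j\Big).
\end{equation}
By (a), $u_K\geq u_K-a_K\wt_j\geq\theta\wt_K>0$ for all $j<K$.

Suppose now that there are counterexamples with $\epsilon\to0$, each with a nested frame that has no positive column. Rescale these frames so that each row of $Q$ sums to one. The vectors $(\omega_f,1)$ and $e$ are nonnegative combinations of the rows of $Q$, with coefficients that sum to at most $K$. Along a subsequence, the $t_j$ converge and $Q$ converges to a matrix to which the first paragraph applies. After a permutation, $Q^{-1}e_K$ thus converges to a positive multiple of $(-c_1,\dots,-c_{K-1},1)$. The inner product of this vector with $(\omega,1)$ is at least $\theta$ for all $0\leq\omega\leq(1-\theta)e$. Hence $u_K=\Wt Q^{-1}e_K$ is eventually positive, a contradiction.
\end{proof}

In particular, Assumption~\ref{ass} holds on a nonempty open set of positive matrices for all $F\geq K\geq3$. It also holds with probability tending to one as $F\to\infty$ if $\Wt$ has independent entries, uniform on $[0,1]$ in the first $K-1$ columns and on $[2,3]$ in the last one. Indeed, with $\theta=1/4$, (a) always holds and each band has a fixed positive probability of playing any given role in (b).

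\section{Showcase 1: the linear mixing model with noise}\label{sec:lmm}

In this section, the data follow the model, the rank is known, and the noise is small. We show that the noise itself supplies the outlying pixels.

\begin{proposition}\label{prop:as}
Let $\Wt>0$ satisfy Assumption~\ref{ass}. Fix a law for $h$ on the unit simplex whose support contains the $K$ vertices. There is $\sigma_0>0$ with the following property. Let $(h_n^\#,v_n)$, $n\geq1$, be independent copies of a pair $(h,v)$ such that
\begin{itemize}
\item $\mathbb E\,D_\beta(v|\Wt h)\leq\sigma_0$, and
\item $v$ falls with positive probability in each open ball of radius $\sigma_0$ contained in $\R_{++}^F$.
\end{itemize}
Then, almost surely, $V=[v_1,\dots,v_N]$ satisfies the hypotheses of Proposition~\ref{prop:main}(ii) for all large $N$. In particular, \eqref{eq:P} has no solution.
\end{proposition}

\begin{proof}
Choose $\alpha>0$ such that $\mathbb P(\|\Wt h-\wt_k\|<\eta/2)\geq3\alpha$ for all $k$. By Lemma~\ref{lem:div}(a) and Markov's inequality, $\mathbb P(\|v-\Wt h\|\geq\eta/2)\leq\alpha$ if $\sigma_0$ is small. We also take $\sigma_0$ smaller than $\kappa\alpha/2$ and than the radii of the balls of Proposition~\ref{prop:main}. By the strong law of large numbers, almost surely for large $N$, each ball contains a pixel, at least $m=\lceil\alpha N\rceil$ pixels are at distance less than $\eta$ from each $\wt_k$, and $\Psi^*\leq\Psi(\Wt,\Ht)\leq2\sigma_0N<\kappa m$.
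\end{proof}

Any Dirichlet law can be used for $h$. With $x=\Wt h$ and independent noise across bands, the proposition covers the three standard cases in which~\eqref{eq:P} is joint maximum likelihood estimation of $(W,H)$. In each case $\mathbb E\,D_\beta(v|x)\leq F/s$, and both conditions hold for all large $s$.
\begin{itemize}
\item For $\beta=0$, $v_f/x_f$ has a gamma law with mean $1$ and shape $s$.
\item For $\beta=1$, $sv_f$ has a Poisson law with mean $sx_f$.
\item For $\beta=2$, $v_f$ is Gaussian with mean $x_f$ and variance $1/s$. Negative entries may be kept or set to zero, since Section~\ref{sec:framework} does not need $V\geq0$ when $\beta=2$.
\end{itemize}
Note that the average error per pixel of every stationary point is at least $\kappa\alpha$, which does not depend on the noise level, whereas that of the ground truth is $O(1/s)$.

The number of pixels needed in Proposition~\ref{prop:as} depends on the noise level and may be very large. This dependence disappears when the absorption bands are exact and there are pure pixels.

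\begin{proposition}\label{prop:uniform}
Let $\beta=2$, $K\geq3$ and $\alpha>0$, and let $\Wt$ satisfy the conditions of Proposition~\ref{prop:bright} with $\epsilon=0$. Let $\Ht$ be feasible, with at least $\alpha N$ columns equal to each $e_k$. Let $V$ be $\Wt\Ht+\sigma\Xi$ or its positive part, where $\Xi$ has independent standard Gaussian entries. There are $\sigma_0,c,C>0$, depending only on $\Wt$ and $\alpha$, such that
\[
\mathbb P\big(\text{\eqref{eq:P} has a solution}\big)\leq C\exp(-cN)
\qquad\text{for all }0<\sigma\leq\sigma_0.
\]
\end{proposition}

\begin{proof}
Outside an event of exponentially small probability, $\|\Xi\|_F^2\leq2FN$. A solution $(W,H)$ then satisfies $\|WH-\Wt\Ht\|_F\leq2\sigma\sqrt{2FN}$. Averaging over the pure pixels shows that $W$ is an $O(\sigma)$-cover. For small $\sigma$ and after a permutation, its frame $(U,a)$ is close to the normalization of a nested frame of the form~\eqref{eq:form}. In particular $u_K>0$.

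We first locate $w_1$. There is $q\geq0$ with $a^Tq=1$ and $Uq=\wt_1+O(\sigma)$. The vector $\wt_1$ vanishes in the bands $f_0,f_2,\dots,f_{K-1}$, while $u_{f_0K}$ and the entries $u_{f_jj}$ are bounded away from zero. Hence $q_j=O(\sigma)$ for $j\geq2$, and
\[
w_1=\frac{q_1u_1}{q_1a_1}=\frac{\wt_1+O(\sigma)}{1+O(\sigma)},
\qquad\text{so that}\qquad\|w_1-\wt_1\|\leq C_0\sigma
\]
for a constant $C_0$.

Let $E$ have the columns $u_j-a_jw_1$, indexed by $j=2,\dots,K$. It has full column rank, and
\[
\conv(W)=\Big\{w_1+Eb\ \Big|\ b\geq0,\ \sum_{j\geq2}a_jb_j\leq1\Big\}.
\]
Let $b(E,\zeta)$ minimize $\|\zeta-Eb\|_2$ over $b\geq0$. It is continuous in $(E,\zeta)$. For a nested frame~\eqref{eq:form}, the last column of the corresponding matrix $E^0$ is positive. Put $\zeta^0=E^0(e_K-te_2)$ with $t>0$ small. This point is in the range of $E^0$ but not in its cone, so
\begin{equation}\label{eq:open}
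\zeta>0,\qquad b_K(E,\zeta)>0,\qquad E^T\big(Eb(E,\zeta)-\zeta\big)\neq0
\end{equation}
hold at $(E^0,\zeta^0)$. These conditions are open. By Lemma~\ref{lem:local}, there are $\delta>0$ and finitely many points $\zeta^0$ such that, for small $\sigma$ and any solution $W$, \eqref{eq:open} holds on the ball of radius $2\delta$ around one of these points.

Put $\lambda=C_0/\delta$. Each column $\xi_n$ of $\Xi$ satisfies $\|\xi_n/\lambda-\zeta^0\|<\delta$ with a positive probability that does not depend on $\sigma$. Outside an event of exponentially small probability, each of the points $\zeta^0$ therefore has such a pixel $n$ with $h_n^\#=e_1$. Consider the one associated with $W$. Since $\xi_n>0$, taking the positive part does not affect it, and $v_n=w_1+\lambda\sigma\zeta$ with $\|\zeta-\zeta^0\|<2\delta$. For small $\sigma$, the projection $Wh_n$ of $v_n$ onto $\conv(W)$ is $w_1+\lambda\sigma Eb(E,\zeta)$. By~\eqref{eq:open}, $h_{Kn}>0$ and $\aff(W)$ contains a descent direction for this pixel. Lemma~\ref{lem:push} then contradicts optimality.
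\end{proof}

\section{Showcase 2: divergence of the multiplicative updates}\label{sec:mu}

Let $\beta\in[0,1]$ and $V>0$. Write $\nabla_H\Psi=G^+-G^-$, where $G^+=W^T(WH)^{\beta-1}$ and $G^-=W^T\big(V\odot(WH)^{\beta-2}\big)$. Powers and the product $\odot$ are entry-wise. Starting from a positive feasible pair, Algorithm~1 of~\cite{LGI} applied to~\eqref{eq:P} first computes
\begin{equation}\label{eq:mu}
h_{kn}^+=h_{kn}r_{kn},\qquad r_{kn}=\Big(\frac{G_{kn}^-}{G_{kn}^+-\mu_n}\Big)^{1/(2-\beta)},
\end{equation}
where $\mu_n<\min_kG_{kn}^+$ is the unique multiplier for which $e^Th_n^+=1$. It then multiplies each $w_{fk}$ by the analogous ratio $\tilde r_{fk}$, computed from the splitting $\nabla_W\Psi(W,H^+)=\tilde G^+-\tilde G^-$ with no multiplier.

For any positive ratios, the majorizer of~\cite{FI,LGI} states that
\[
\Psi(W,H^+)-\Psi(W,H)\leq\sum_{k,n}h_{kn}\Big(G_{kn}^+(r_{kn}-1)-G_{kn}^-\int_1^{r_{kn}}t^{\beta-2}dt\Big),
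\]
and similarly for $W$. Let $\psi(r)=\int_1^r(t^{\beta-2}-r^{\beta-2})\,dt$. Using $\sum_kh_{kn}(r_{kn}-1)=0$ and~\eqref{eq:mu}, the decrease $\delta$ of the objective over a full iteration satisfies
\begin{equation}\label{eq:dec}
\delta\geq\sum_{k,n}h_{kn}G_{kn}^-\psi(r_{kn})+\sum_{f,k}w_{fk}\tilde G_{fk}^-\psi(\tilde r_{fk}),
\qquad\psi(r)\geq\tfrac1{16}\min\big(1,(r-1)^2\big).
\end{equation}
The bound on $\psi$ follows from $\psi'(r)=(2-\beta)r^{\beta-3}(r-1)$.

\begin{proposition}\label{prop:mu}
In the setting of Proposition~\ref{prop:main}, let $\beta\in[0,1]$ and $V>0$. If the iterates $Z_t=(W_t,H_t)$ satisfy $\Psi(Z_t)<\kappa m$ for some $t$, then $\|W_t\|\to\infty$. Moreover, the gap $\epsilon_t=\Psi(Z_t)-\lim_s\Psi(Z_s)$ is not $O(t^{-1-\alpha})$ for any $\alpha>0$.
\end{proposition}

Limit points of MU are not automatically stationary, so an argument is needed. We adapt the finite-length method of Absil, Mahony and Andrews~\cite{AMA}. It rests on the {\L}ojasiewicz inequality: if $g$ is real analytic near a point $\xi^*$ of an analytic manifold, then $|g(\xi)-g(\xi^*)|^\nu\leq C\|\operatorname{grad}g(\xi)\|_2$ near $\xi^*$, for some $C$ and $\nu\in(0,1)$. We apply it in square-root coordinates, as done in~\cite{SH} for another iteration on the simplex. The sign argument in Step~2 is standard for MU; see for example~\cite{FS}.

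\begin{proof}
Let $\delta_t=\epsilon_t-\epsilon_{t+1}$, which tends to zero. The constants $c,C>0$ may change from line to line.

\emph{Step 1: a limit point is the limit.} If $\|W_t\|\not\to\infty$, there is a limit point $Z^*=(W^*,H^*)$, and $\Psi(Z^*)<\kappa m$. Since $\beta\leq1$ and $V>0$, we have $W^*H^*>0$. Hence $\Psi$ is analytic near $Z^*$, and $\Psi(Z^*)=\lim_s\Psi(Z_s)$. By~\eqref{eq:rank}, $W^*$ has no zero column and $H^*$ has no zero row. The entries of $G^\pm$ and $\tilde G^\pm$ are thus bounded, and bounded away from zero, near $Z^*$.

Let $Z_t=(W,H)$ be near $Z^*$, with $t$ large. By~\eqref{eq:dec} and the Cauchy-Schwarz inequality,
\[
\sum_{k,n}|h_{kn}^+-h_{kn}|=2\sum_{r_{kn}<1}h_{kn}(1-r_{kn})\leq C\sqrt{\delta_t}.
\]
So $(W,H^+)$ is also near $Z^*$, and the $\tilde r_{fk}$ lie in a compact subset of $(0,\infty)$. Then~\eqref{eq:dec} gives $\|Z_{t+1}-Z_t\|\leq C\sqrt{\delta_t}$.

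Each column has some $r_{kn}\geq1$, so $\mu_n\geq\min_k(G_{kn}^+-G_{kn}^-)$. All the $r_{kn}$ are therefore bounded away from zero, and for such ratios $(r^{\beta-2}-1)^2\leq C\psi(r)$. Since $[\nabla_H\Psi]_{kn}-\mu_n=G_{kn}^-(r_{kn}^{\beta-2}-1)$, and similarly for $W$, we obtain
\begin{equation}\label{eq:grad}
\sum_{k,n}h_{kn}\big([\nabla_H\Psi(Z_t)]_{kn}-\mu_n\big)^2+\sum_{f,k}w_{fk}[\nabla_W\Psi(Z_t)]_{fk}^2\leq C\delta_t.
\end{equation}
Here we replaced $\nabla_W\Psi(W,H^+)$ by $\nabla_W\Psi(W,H)$, which differs from it by $O(\sqrt{\delta_t})$.

Consider $g(A,B)=\Psi(A\odot A,B\odot B)$ on the manifold where the columns of $B$ have unit $\ell_2$ norm. The squared norm of its Riemannian gradient at $\sqrt{Z_t}$ is at most four times the left-hand side of~\eqref{eq:grad}. The {\L}ojasiewicz inequality at $\sqrt{Z^*}$ gives $\epsilon_t^\nu\leq C\sqrt{\delta_t}$. By concavity, if $\epsilon_t>0$,
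\[
\epsilon_t^{1-\nu}-\epsilon_{t+1}^{1-\nu}\geq(1-\nu)\delta_t\epsilon_t^{-\nu}\geq c\sqrt{\delta_t}\geq c\|Z_{t+1}-Z_t\|.
\]
If $\epsilon_t=0$, then $Z_{t+1}=Z_t$. Start from a large $t$ for which both $\|Z_t-Z^*\|$ and $\epsilon_t$ are small. Summing this inequality shows by induction that the later iterates stay near $Z^*$ and have finite total length. Hence $Z_t\to Z^*$.

\emph{Step 2: the limit is stationary.} If $h_{kn}^*>0$, then $r_{kn}\to1$. So $\mu_n$ converges to a number $\mu_n^*$ that equals $[\nabla_H\Psi(Z^*)]_{kn}$ for all such $k$. If $h_{jn}^*=0$ and $[\nabla_H\Psi(Z^*)]_{jn}<\mu_n^*$, then $r_{jn}>1$ for all large $t$, and the positive entry $h_{jn}$ cannot tend to zero. The same argument applies to $W$, with zero multipliers. Thus $Z^*$ is a KKT point, which contradicts Proposition~\ref{prop:main}(i). Therefore $\|W_t\|\to\infty$.

\emph{Step 3: the rate.} By~\eqref{eq:rank}, the products $W_tH_{t+1}$ eventually lie in a compact set of positive matrices of rank at least $K$. Their $K$th singular values are bounded away from zero. Let $b_k$ be the sum of the $k$th row of $H_{t+1}$. Removing the $k$th rank-one term leaves a matrix of rank less than $K$, so $b_k\|w_k\|_1\geq c$. Moreover $cb_k\leq\tilde G_{fk}^\pm\leq Cb_k$, so the $\tilde r_{fk}$ are uniformly bounded. By~\eqref{eq:dec} and Jensen's inequality,
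\[
\delta_t\geq c\sum_f\frac{w_{fk}}{\|w_k\|_1}(\tilde r_{fk}-1)^2\geq c\Big(\frac{\|w_k^+\|_1}{\|w_k\|_1}-1\Big)^2.
\]
Since $W_t$ is unbounded, $\sum_t\sqrt{\delta_t}=\infty$. If $\epsilon_t=O(t^{-1-\alpha})$, then $\sum_{T\leq t<2T}\sqrt{\delta_t}\leq\sqrt{T\epsilon_T}=O(T^{-\alpha/2})$. Summing over the powers of two gives a contradiction.
\end{proof}

\section{Extension to all dimensions and to other disjoint constraints}\label{sec:ext}

We now determine when a solution exists for all data. We start with the dimensions in~\eqref{eq:P}.

\begin{proposition}\label{prop:size}
If $K\leq2$, $F<K$ or $N\leq K$, then~\eqref{eq:P} always has a solution. In all other cases, there is a positive $F\times N$ matrix $V$ for which~\eqref{eq:P} has no solution for any $\beta\in[0,2]$.
\end{proposition}

\begin{proof}
If $N\leq K$, we use the pixels as vertices. If $F<K$, we use $0,Re_1,\dots,Re_F$ with $R$ large. Both fits are exact. For $K=2$, the identity $w_1+hw_2=(1-h/R)w_1+(h/R)(w_1+Rw_2)$ shows that $\M_1\subseteq\M_2$. By Proposition~\ref{prop:closure}, $\M_K$ is thus closed for $K\leq2$, and a solution exists.

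For the converse, it suffices to find a positive $V$ in the closure of $\M_K$ but not in $\M_K$. Repeating rows or columns preserves this property, so let $F=K\geq3$ and $N=K+1$. Take
\[
\Wt=[e_1,\dots,e_{K-1},2e]\qquad\text{and}\qquad p=2\wt_1-4\wt_2+3\wt_K=(8,2,6,\dots,6)^T.
\]
The nested frames have the form~\eqref{eq:form}, in which the coefficient of $p$ on $u_2$ is $-4+3c_2<0$. By Lemma~\ref{lem:local}, there are $\eta,r>0$ such that every $\eta$-cover satisfies, after a permutation,
\begin{equation}\label{eq:ex}
w_j<\tfrac32e\ \text{ and }\ w_j<w_K\ \text{ for }j<K,\qquad\operatorname{dist}(p,\conv(W))\geq r.
\end{equation}
Choose $Y>0$ within $\eta$ of $\Wt$, so close to it that $p_Y=2y_1-4y_2+3y_K$ satisfies $\|p_Y-p\|<r$, and that $y_K,p_Y>\frac32e$. Put $v(t)=(1-t)y_K+tp_Y$ and $\mathcal T=\{t\in[0,1]\mid[Y,v(t)]\in\M_K\}$. Then $0\in\mathcal T$, and $1\notin\mathcal T$ by~\eqref{eq:ex}.

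If $[Y,v(t)]=WH$ with $(W,H)$ feasible, \eqref{eq:ex} shows that $w_K>0$ and that $v(t)$ has a positive weight on $w_K$. Lemma~\ref{lem:push} with $y=p_Y\in\aff(W)$ then produces a larger element of $\mathcal T$. Hence $t^*=\sup\mathcal T$ is not in $\mathcal T$, and we can take $V=[Y,v(t^*)]$.
\end{proof}

\begin{remark}
For this $\Wt$, a single ball around $p$ suffices in Proposition~\ref{prop:main}(i). Indeed, let $x\in\conv(W)$ be the fit of a pixel $v$ near $p$. If $x$ has no weight on $w_K$, then $x<v$ and $x<w_K$ by~\eqref{eq:ex}, so $w_K-x$ is a descent direction. Otherwise, Lemmas~\ref{lem:push} and~\ref{lem:div}(b) apply with $y=p_Y$, where $Y$ comes from the definition of a cover. For example, let $\beta>0$, $K=3$, and let $V$ consist of $m$ copies of each of $(1,0,0)$, $(0,1,0)$ and $(2,2,2)$. For all large $m$, adding the single pixel $(8,2,6)$ leaves~\eqref{eq:P} without a solution.
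\end{remark}

Next, let $\mathcal G_1,\dots,\mathcal G_J$ be disjoint nonempty subsets of $\{1,\dots,K\}$. Replace the constraint in~\eqref{eq:P} by
\begin{equation}\label{eq:groups}
\sum_{k\in\mathcal G_j}\gamma_kh_{kn}=1\quad\text{for }1\leq j\leq J\text{ and }1\leq n\leq N,
\end{equation}
where $\gamma_k>0$. These are all the disjoint linear constraints of~\cite{LGI} that act on each column of $H$ separately and in the same way.

\begin{proposition}\label{prop:groups}
Let $\beta\in(0,2]$. NMF under the constraints~\eqref{eq:groups} has a solution for all $F$, $N$ and $V\geq0$ if and only if $|\mathcal G_j|\leq2$ for all $j$.
\end{proposition}

\begin{proof}
By scaling, we may assume $\gamma=e$. Let $K_j=|\mathcal G_j|$ and $K_0=K-\sum_{j\geq1}K_j$. The set of products $WH$ is the Minkowski sum of simplex-structured models of ranks $K_1,\dots,K_J$ and of the set of matrices of nonnegative rank at most $K_0$. The latter is closed~\cite{LC}, and so are the former if $K_j\leq2$ for all $j\geq1$. A sum of closed subsets of the nonnegative orthant is closed, so a solution exists.

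Conversely, assume $K_1\geq3$. Let $\Delta_k$ be the unit simplex of $\R^k$, and define in $\R_+^K$
\[
\mathcal H=\Delta_{K_1}\times\Delta_{K_2}\times\dots\times\Delta_{K_J}\times\R_+^{K_0},
\qquad
\mathcal S=(\Delta_{K_1-1}\times\R_+)\times\Delta_{K_2}\times\dots\times\Delta_{K_J}\times\R_+^{K_0}.
\]
Both have dimension $K-J$, and they have the same number of facets because $K_1-1\geq2$. Let the columns of $V$ be the vertices of $\mathcal S\cap[0,1]^K$. The proof of Proposition~\ref{prop:closure} fits the first $K_1$ rows of $V$ with an arbitrarily small divergence, and the other rows can be fitted exactly. The infimum is therefore zero.

Suppose $V=WH$ with $(W,H)$ feasible. The polyhedron $W\mathcal H$ contains $\mathcal S\cap[0,1]^K$. By dimension, it is affinely isomorphic to $\mathcal H$ and lies in $\aff(\mathcal S)\cap\R_+^K=\mathcal S$. Each facet of $\mathcal S$ meets $[0,1]^K$ in a set of dimension $K-J-1$, and hence defines a facet of $W\mathcal H$. There are no other facets, so $W\mathcal H=\mathcal S$. This is impossible, since $\mathcal H$ has more vertices than $\mathcal S$.
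\end{proof}

\section{Conclusion}

In this paper, we have shown that the sum-to-one constraint on the columns of $H$ destroys the existence guarantee of NMF from rank three on. The failure occurs on open sets of data, and it can be the almost sure outcome under the linear mixing model. There are two remedies. A bound or a coercive penalty on $W$ restores existence, but on these data it gives a strictly worse fit than $\Psi^*$. Removing suitable rows of $H$ from the constraint attains $\Psi^*$ exactly, and stays within the framework of~\cite{LGI}.

Several questions remain. Assumption~\ref{ass} is sufficient for nonexistence, and we do not claim that it is necessary. Our constants come from compactness and are not explicit. Finally, our results are theoretical, and we have not measured how often the phenomenon occurs on real images.

\appendix
\section{Two bounds for the $\beta$-divergence}\label{app}

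\begin{lemma}\label{lem:div}
Let $\beta\in[0,2]$.
\begin{enumerate}
\item[(a)] If $\min(v,x)\leq b$ and $|x-v|\geq\eta>0$, then $d_\beta(v|x)\geq\frac12\eta^2(b+\eta)^{\beta-2}$.
\item[(b)] For $p\in\R_{++}^F$ and $r>0$, there are $\gamma>0$ and $0<\rho\leq\frac12\min_fp_f$ with the following property. Let $v$ and $y$ be within $\rho$ of $p$, and let $x\geq0$ satisfy $\|x-p\|\geq r$ and $D_\beta(v|x)<\infty$. Then the right derivative of $t\mapsto D_\beta(v|x+t(y-x))$ at $0$ is at most $-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), restrict the integral~\eqref{eq:d} to the interval of length $\eta$ that starts at $\min(v,x)$. On it, $t^{\beta-2}\geq(b+\eta)^{\beta-2}$, and $|t-v|$ integrates to at least $\eta^2/2$.

For (b), take $\rho\leq\frac12\min(r,\min_fp_f)$. The derivative is
\[
\sum_fx_f^{\beta-2}(x_f-v_f)(y_f-x_f),
\]
where a term with $x_f=0$ is $-\infty$ if $\beta<2$. A term is positive only if $x_f$ lies between $v_f$ and $y_f$, in which case it is at most $\rho^2(p_f/2)^{\beta-2}$. For some $f$ we have $|x_f-p_f|\geq r$, and the corresponding term is at most
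\[
-\tfrac14x_f^{\beta-2}(x_f-p_f)^2\leq-\tfrac14r^2(p_f+r)^{\beta-2}.
\]
For $x_f<p_f$, this inequality follows from $\beta\leq2$. For $x_f>p_f$, it holds because $x^\beta(1-p_f/x)^2$ is increasing on $(p_f,\infty)$ when $\beta\geq0$. It remains to take $\rho$ small enough.
\end{proof}

\end{document}
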